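# A Short Proof of the Influence Criterion for Learning with Conflicts of Interest

Claude

*Autonomous unpublished manuscript*

## Abstract

A user whose goals differ from those of an ML system may still be able to affect what the system learns. Aryal, Termehchy, Vakilian and Winslett show that, in one dimension, this is possible exactly when a single cutoff equation has a solution. Their proof passes through the partition structure of equilibria, the indifference equations at the cutpoints, and a sign change of a continuous function. We give a short, self-contained proof that uses only the two smallest deployed hypotheses and the monotonicity of truncated means. It needs neither continuity nor full support of the prior, so the same criterion holds for every bounded prior. For a prior on $m$ sorted points, this decides influence in $O(m)$ operations, even when the user may randomize.

## 1 Introduction

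The owner of an ML system and the people who supply its data often want different models to be learned. Users then have a reason to distort their data, and the system has a reason to discount it. Aryal, Termehchy, Vakilian and Winslett [1] model this interaction as a game and ask when the user's report can affect the learned model at all. We take their answer, Theorem 4.1 of [1], as the main theorem of that paper. For a continuous prior with full support on $[0,1]$, it says that influence is possible if and only if some cutoff, shifted by the user's bias, lies midway between the prior means below and above it.

The substance of the theorem is necessity. The proof in [1] represents an equilibrium as a finite ordered partition and derives an indifference equation at each cutpoint. It merges cells once at the first cutpoint and again at the last, obtaining opposite signs for a residual. It then applies continuity and the intermediate value theorem.

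In this paper, we show that one of these two comparisons is enough, and that it can be made without the partition or the indifference equations. The reason is that the best response to a cutoff is a nondecreasing function of that cutoff. If it moves even one cutoff weakly upward, it has a fixed point. The two smallest hypotheses deployed in an influential equilibrium supply such a cutoff directly.

Both regularity assumptions on the prior disappear along with the steps that used them. The criterion therefore also covers finite priors, such as those obtained by bootstrap resampling.

## 2 Related Work

The game is the quadratic case of the *cheap talk* model of Crawford and Sobel [2]. For priors with a density, their Theorem 1 gives partition equilibria of every size up to a finite maximum, and the influence criterion follows by taking size two. That proof studies how solutions of a difference equation depend on an initial cutpoint, and it later needed a correction (see [3, footnote 4]). Kazıklı et al. [3] give explicit criteria for log-concave densities. Our argument follows a single cutoff and needs no density.

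The *separation of equilibrium actions* is also known. It is Lemma 1 of [2], and Sarıtaş, Yüksel and Gezici [4, Theorem 3.2] derive the gap $2b$ for arbitrary priors and deterministic strategies. We need this fact and reprove it by taking one conditional expectation. The proof in [1] needs it too, although it infers a finite partition from single crossing alone: single crossing also holds at zero bias, where full revelation is an equilibrium.

*Monotone methods* for cheap talk are not new either. As we recall it, Gordon [5] treats vectors of cutoffs as fixed points of a monotone map. Related adjustment processes are studied by Gordon et al. [6] and, for finitely many types, by Sémirat and Forges [7]. Our map is a scalar, biased version of Lloyd's iteration (compare [3]), and our supremum argument is the standard proof of Tarski's theorem [8].

Overall, our contribution is the shorter route and the extension to all bounded priors. The comparison at the lowest cutoff comes from [1], and the easy converse is the usual one. No result of these papers is assumed in our proofs.

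## 3 Model

We use the one-dimensional game of [1].

**Private dataset.** The user observes a random dataset $D$. Write $W=w_\ell^*(D)\in\mathbb R$ for the hypothesis that the learner would choose if it knew $D$. The law $\pi_w$ of $W$ is commonly known and has bounded support, with minimum $\underline w$ and maximum $\bar w$.

**Report and hypothesis.** The user sends a costless report $M$, possibly at random, from a space with at least two elements. The learner sees only $M$ and deploys a hypothesis $A$, possibly at random, from an interval containing $[\underline w,\bar w]$.

**Utility functions.** For a fixed bias $b>0$, the learner receives $-(A-W)^2$ and the user receives $-(A-W-b)^2$.

**Definition 3.1.** A pair of strategies is an *equilibrium* if, almost surely, the report is optimal for the user given $D$ and the learner's strategy, and the hypothesis is optimal for the learner under its posterior given $M$. The equilibrium is *influential* if two reports, each sent with positive probability, receive different responses. *Learning is influential* if such an equilibrium exists.

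The equilibrium we construct for Theorem 4.1 is optimal at every dataset and every report. The theorem is therefore unaffected if "almost surely" is strengthened to "always".

## 4 A Criterion for Influence

*Problem 1: Given $\pi_w$ and $b$, decide whether learning is influential.*

**Setup.** Call $t$ a *cutoff* if $0<\Pr(W\le t)<1$. For a cutoff $t$, let

$$
\Phi_L(t)=\mathbb E[W\mid W\le t],\qquad
\Phi_H(t)=\mathbb E[W\mid W>t],\qquad
T(t)=\frac{\Phi_L(t)+\Phi_H(t)}2-b .
$$

If the learner expects the user to switch reports at $t$, then the user prefers to switch at $T(t)$.

**Theorem 4.1.** *For every prior with bounded support and every $b>0$, the following are equivalent.*

- *(a) Learning is influential.*
- *(b) $T(t)\ge t$ for some cutoff $t$.*
- *(c) $T(t)=t$ for some cutoff $t$, that is, $t+b=\frac{\Phi_L(t)+\Phi_H(t)}{2}$.*

For a continuous prior with full support on $[0,1]$, the cutoffs are exactly the points of $(0,1)$. In that case, the equivalence of (a) and (c) is Theorem 4.1 of [1].

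Informally, keep the lowest report of an equilibrium and pool all the others. The hypothesis competing with the lowest one can only move up, so the user's switching point can only move up. This gives (b). Raising a cutoff raises both truncated means, so the largest cutoff satisfying (b) satisfies (c). The full proof is in Appendix B.

**Corollary 4.2.** *If $\pi_w$ is uniform on $[0,1]$, learning is influential exactly when $b<1/4$, as found in [1]. If $\pi_w$ has support $w^{(1)}<\dots<w^{(m)}$ with $m\ge2$, learning is influential exactly when*

$$
b\le\max_{1\le j<m}\left\{\frac{\Phi_L(w^{(j)})+\Phi_H(w^{(j)})}{2}-w^{(j)}\right\}.
$$

**Algorithm.** On a sorted finite support, prefix sums of the masses and first moments give all the truncated means. Problem 1 is then solved in $O(m)$ arithmetic operations, with no root finding.

**Example 4.1.** Let $W$ be uniform on $\{0,\frac12,1\}$. Then $T=\frac38-b$ on $[0,\frac12)$ and $T=\frac58-b$ on $[\frac12,1)$, so learning is influential exactly when $b\le\frac38$. At $b=\frac15$, revealing $W$ is an equilibrium in which no value of $W$ is indifferent between its own report and another. Thus the indifference step of [1] fails, and so does the continuity step, since $T$ jumps. The cutoff equation still has the solution $t=\frac7{40}$.

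## 5 The User's Optimal Report

*Problem 2: Given $\pi_w$ and $b$, describe the equilibria that are best for the user.*

The first step of our proof also yields the answer given in [1, Lemmas 5.1 and 5.2, Theorem 5.3]. As there, let every interval be available as a report. For a partition $\underline w=t_0<\dots<t_n=\bar w$, write $p_i$, $\Phi_i$ and $\Psi_i$ for the mass, conditional mean and conditional second moment of $W$ on the $i$th cell.

**Proposition 5.1.** *Let $\pi_w$ be continuous with full support on $[\underline w,\bar w]$. Ignore null sets and identify reports that receive the same response. Then the equilibria are exactly the partitions satisfying*

$$
t_i+b=\frac{\Phi_i+\Phi_{i+1}}2\qquad(1\le i<n),
$$

*with the user reporting the cell that contains $W$. Each has $n\le 1+(\bar w-\underline w)/(2b)$. The user-optimal ones are those minimizing $\sum_i p_i(\Psi_i-\Phi_i^2)$.*

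The proof is in Appendix C. Theorem 4.1 does not depend on this proposition.

## Appendix A: Limitations

The argument uses the order of the real line, quadratic utilities and bounded support, all of which the original theorem also assumes. We do not treat the multidimensional or noisy models of [1].

## Appendix B: Proofs for Section 4

**Best responses.** Fix an equilibrium and let $S$ be the closed support of the law of $A$. The learner's unique best response is $A=\mathbb E[W\mid M]$. Hence $S\subseteq[\underline w,\bar w]$ and

$$
\mathbb E[W\mid A]=A. \tag{1}
$$

By a choice of report, the user can obtain hypotheses arbitrarily close to any $y\in S$. So, almost surely, $W+b$ is at least as close to $A$ as to $y$. That is,

$$
W+b\le\frac{A+y}2\ \text{ on }\{A<y\},\qquad
W+b\ge\frac{A+y}2\ \text{ on }\{A>y\}. \tag{2}
$$

**Raising a cutoff raises both means.** Let $E$ be an event with $0<\Pr(E)<1$ such that, almost surely, $W\le t$ on $E$ and $W\ge t$ on $E^c$. Then every cutoff $s\ge t$ satisfies

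$$
\Phi_L(s)\ge\mathbb E[W\mid E],\qquad \Phi_H(s)\ge\mathbb E[W\mid E^c]. \tag{3}
$$

Indeed, $\{W\le s\}$ is obtained from $E$ by adding values that are at least $t\ge\mathbb E[W\mid E]$. Likewise, $E^c$ is obtained from $\{W>s\}$ by adding values that are at most $s<\Phi_H(s)$. Taking $E=\{W\le t\}$ shows that $T$ is nondecreasing.

**Proof of Theorem 4.1.**

**(a) ⇒ (b).** Condition the first inequality of (2) on $A$ and use (1). This gives $A\le y-2b$ almost surely on $\{A<y\}$, for each $y\in S$. Distinct points of $S$ are thus at least $2b$ apart, so $S$ is finite and each of its points has positive probability.

By influence, $S$ has at least two points. Let $x<y$ be the two smallest, and put $t=\frac{x+y}2-b$. By (2),

$$
W\le t\ \text{ on }\{A=x\},\qquad W\ge\frac{A+x}2-b\ge t\ \text{ on }\{A>x\}.
$$

Since $\Pr(A=x)>0$ and $t<y\le\bar w$, the number $t$ is a cutoff. By (1), the mean of $W$ is $x$ on $\{A=x\}$ and at least $y$ on $\{A>x\}$. Now (3) gives $\Phi_L(t)\ge x$ and $\Phi_H(t)\ge y$, so $T(t)\ge t$.

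**(b) ⇒ (c).** Let $K$ be the nonempty set of cutoffs with $t\le T(t)$, and let $s=\sup K$. We have $T\le\bar w-b$, and every number between a point of $K$ and $\bar w-b$, inclusive, is a cutoff. In particular, $s$ is a cutoff.

Each $t\in K$ satisfies $t\le T(t)\le T(s)$, so $s\le T(s)\le\bar w-b$. Applying $T$ gives $T(s)\le T(T(s))$. Hence $T(s)\in K$, which forces $T(s)=s$.

**(c) ⇒ (a).** Let the user send one report when $W\le t$ and another when $W>t$. Both have positive probability. The learner's best responses are $\Phi_L(t)$ and $\Phi_H(t)$, and these differ because $\Phi_L(t)\le t<\Phi_H(t)$. Give every unused report the belief and response of the first report. The midpoint of the two responses is $t+b$, so the user always obtains a response nearest to $W+b$. This is an influential equilibrium. ∎

**Proof of Corollary 4.2.** Apply condition (b). For the uniform prior, $T(t)-t=\frac14-\frac t2-b$, which is nonnegative for some $t\in(0,1)$ exactly when $b<\frac14$. For a finite prior, the cutoffs form the union of the intervals $[w^{(j)},w^{(j+1)})$. On each of them $T$ is constant, so $T(t)-t$ is largest at the left endpoint. ∎

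## Appendix C: Proof for Section 5

**Proof of Proposition 5.1.** Fix an equilibrium. The first paragraph of (a) ⇒ (b) does not use influence. It gives $S=\{a_1<\dots<a_n\}\subseteq[\underline w,\bar w]$ with gaps of at least $2b$, which proves the bound on $n$.

Put $t_0=\underline w$, $t_n=\bar w$, and $t_i=\frac{a_i+a_{i+1}}2-b$ for $1\le i<n$. By (2), $t_{i-1}\le W\le t_i$ on $\{A=a_i\}$. This event has positive probability and the prior has no atoms, so $t_{i-1}<t_i$ for every $i$. The cells overlap only in null sets, so $\{A=a_i\}$ agrees almost surely with $\{t_{i-1}\le W\le t_i\}$. By (1), $a_i=\Phi_i$, which gives the stated equations.

Conversely, suppose a partition satisfies the equations. Let the learner answer the $i$th cell with its mean $\Phi_i$, and treat unused reports as the first cell. The numbers $t_i+b$ are the midpoints of consecutive terms of the increasing sequence $(\Phi_i)$. Hence $\Phi_i$ is a response nearest to $W+b$ throughout the $i$th cell, and the partition is an equilibrium.

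Finally, $\mathbb E[A-W]=0$ by (1), so the user's expected loss is

$$
\mathbb E(A-W-b)^2=b^2+\mathbb E(A-W)^2=b^2+\sum_{i=1}^n p_i(\Psi_i-\Phi_i^2).\qquad∎
$$
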